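# Tight Limits of the Fluid Relaxation for Show-All Dynamic Assortment Optimization under MNL Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller stocks substitutable products once, and each of a random number $T$ of i.i.d. customers then sees everything still in stock. Sun, Udwani and Shen approximate this problem by solving a fluid linear program and transforming its solution. We determine the largest fraction of the fluid value that any transformation can guarantee under the multinomial logit (MNL) model. (1) For each increasing failure rate distribution of $T$ with mean $\mu\ge1$, the fraction of the mean-horizon relaxation is exactly $1-\mathbb E(1-1/\mu)^T$, and this guarantee holds under any downward-closed inventory constraint. (2) For arbitrary distributions and a cardinality constraint, the fraction of the distribution-aware relaxation is exactly $1-1/e$. (3) For arbitrary distributions with $T\le N$, the latter fraction falls to $\Theta(\log\log N/\log N)$ under a budget constraint and to $\Theta(1/\log N)$ under general downward-closed constraints. These losses persist against an optimal seller who may hide products. Except for the guarantee in the budget case of (3), all results extend to Markov chain choice.

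## 1. Introduction

When a product sells out, its customers move to other products or leave. A store that cannot replenish must anticipate this substitution when it chooses its inventory. It also has little control once the season begins, because every customer sees whatever remains on the shelf. The resulting problem is dynamic assortment optimization without personalization (DA).

Sun, Udwani and Shen (2024), henceforth SUS, approach DA in two steps. They first choose an integral inventory that nearly maximizes the choice-based deterministic linear program (CDLP). They then transform it into an inventory for the stochastic process. Under MNL choice and a cardinality constraint, they obtain a factor of $0.474-\epsilon$ for a deterministic horizon and $0.268-\epsilon$ for a horizon with an increasing failure rate (IFR). They leave general horizons open for DA. For the personalized problem, they handle general horizons under both cardinality and budget constraints by averaging the CDLP value over the horizon.

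However well the first step is solved, this analysis cannot beat the ratio between the optimal DA revenue and the value of the relaxation. We therefore ask: *How much of the fluid value can a seller who must show all stock actually earn?*

We answer this question for both relaxations. The answer shows that the approach extends to general horizons under a cardinality constraint, and that it cannot give a constant factor for general horizons under a budget constraint.

### 1.1 Main Results

For a horizon distribution $D$ with mean $\mu\in(0,\infty)$, put $p=\min\{1,1/\mu\}$ and, with $0^0=1$, define
$$\gamma(D)=\frac{1-\mathbb E(1-p)^T}{p\mu}. \tag{1}$$
Table 1 summarizes our results.

| Horizon and relaxation | Cardinality | Budget | Downward-closed |
|---|---|---|---|
| A fixed IFR distribution $D$; mean-horizon CDLP | $\gamma(D)$ (Thm. 1) | $\gamma(D)$ (Thm. 1) | $\gamma(D)$ (Thm. 1) |
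| All distributions with $T\le N$; distribution-aware CDLP | $1-(1-\frac1N)^N$ (Thm. 2) | $\Theta\big(\frac{\log\log N}{\log N}\big)$ (Thm. 3) | $\Theta\big(\frac1{\log N}\big)$ (Thm. 3) |

*Table 1. Worst-case ratio of the optimal DA revenue to the optimal fluid value under MNL choice. Every entry except the budget entry of the second row is also proved for Markov chain choice.*

**IFR horizons.** For each IFR distribution separately, the worst instance is a single unit of a single product. Substitution, unequal prices and the obligation to show all stock cause no further loss. For example, $\gamma(D)$ is:

- $1-(1-1/T)^T$ for a deterministic horizon;
- $1-1/e$ for a Poisson horizon with $\mu\ge1$;
- $\mu/(2\mu-1)$ for a geometric horizon on $\{1,2,\dots\}$.

It is at least $1/2$ for every IFR distribution (Aouad et al. 2018, Lemma 11). Our guarantee holds product by product: any fluid sales vector, scaled by $\gamma(D)$, is the expected sales vector of a random inventory.

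**Arbitrary horizons.** Under a cardinality constraint, one random inventory earns a $1-(1-1/t)^t$ fraction of the fluid value at every horizon $t$ simultaneously. Under MNL choice, combining it with the first step of SUS gives a randomized $(0.316-\epsilon)$-approximation for any finitely supported horizon distribution. This is the setting that SUS leave open.

Under a budget constraint, we construct MNL instances in which showing all stock loses a factor of $\Omega(\log N/\log\log N)$. The loss is measured against an implementable policy that hides products, so no relaxation that permits hiding can avoid it. We prove a matching guarantee.

Our negative results limit relaxations. They are not computational hardness results.

### 1.2 Key Technical Ideas

**Ideas for IFR horizons.** SUS bound a personalization gap and a stochasticity gap separately and multiply the two. We treat them together. Deleting a customer can only increase the remaining stock. By the Loomis–Whitney inequality, the lifetime of a given unit therefore has an increasing failure rate on average. It follows that a fully stocked product either sells a $\gamma(D)$ fraction of its units or stays available to a $\gamma(D)$ fraction of the customers. Flow balance in the Markov chain turns either outcome into the required sales.

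**Ideas for arbitrary horizons.** Under a cardinality constraint, units are interchangeable, so we can move all stock to products that a myopic seller would never hide. The moved quantities are fractional, but negatively associated rounding causes no loss in the analysis. A budget prevents this exchange. In our hard instances, customers buy the cheapest products first, while a seller facing an uncertain horizon would like to sell the most expensive ones first.

### 1.3 Related Work

Aouad et al. (2018) give a constant-factor approximation for DA under MNL choice and IFR horizons. Aouad and Segev (2023) give an approximation scheme for general horizons whose running time is exponential in the logarithm of the spread of the MNL weights. Goyal et al. (2023) show that, under MNL and Markov chain choice, CDLP solutions can be implemented by showing all stock when demand is fluid. Theorem 1 is a stochastic counterpart of that result.

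Three recent lines of work are closest to ours.

- Zuo et al. (2026), which we know only through Sun and Udwani (2026, §1.2), improve the MNL approximation factors under a cardinality constraint to $1-1/e-\epsilon$ for deterministic horizons and $1/2-\epsilon$ for IFR horizons. We claim no novelty for these two constants in that setting. Theorem 1 gives the exact ratio for each IFR distribution, under Markov chain choice and any downward-closed constraint.
- Feldman et al. (2026) treat general substitutable choice under a cardinality constraint. They obtain ratios of $0.486$ for deterministic or Poisson horizons and $0.4328$ for IFR horizons. Their relaxation does not fix an integral inventory, which explains why their deterministic MNL example with ratio $1/2$ does not contradict Theorem 1.
- Sun and Udwani (2026) allow arbitrary horizons but assume equal prices. They obtain a ratio of $1-1/e$ from the analysis of greedy matching by Devanur et al. (2019). We use the same recursion in Section 4.3. The reduction and rounding that make it apply to unequal prices are our contribution.

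Balancing sales against availability is a familiar idea in prophet inequalities, and the quantity (1) arises in single-item pricing with a random horizon (Alijani et al. 2020). Aging properties of first-passage times (Brown and Chaganty 1983) and single-crossing comparisons (Barlow and Proschan 1975) are classical. We also use the optimal-stopping view of Markov chain choice (Blanchet et al. 2016, Feldman and Topaloglu 2017).

### 1.4 Outline

Section 2 defines the model and gives two structural properties. Section 3 treats IFR horizons. Section 4 treats arbitrary horizons under a cardinality constraint. Section 5 gives the hard instances for budget and general constraints, with matching guarantees. Section 6 concludes, and the appendices contain three deferred proofs.

## 2. Models, Fluid Relaxations and Structural Properties

### 2.1 Problem Formulations

Products $i\in[n]$ have prices $r_1\ge\dots\ge r_n\ge0$, and $0$ denotes the outside option. A customer shown $S\subseteq[n]$ buys $i$ with probability $\phi(i,S)$. We write $R(S)=\sum_i r_i\phi(i,S)$.

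Under *Markov chain choice*, a customer follows a Markov chain on $[n]\cup\{0\}$ that is absorbed at $0$ with probability one from every state. She chooses the first state of $S\cup\{0\}$ that she visits. Her *preference list* consists of the products she visits, in order of first visit.

The MNL model with weights $v_i>0$ and $v_0=1$ is the special case in which the initial state and each transition out of a product are drawn in proportion to the weights. Then $\phi(i,S)=v_i/(1+\sum_{j\in S}v_j)$ for $i\in S$.

The seller picks an inventory from a finite downward-closed set $\mathcal F\subseteq\mathbb Z_+^n$. A cardinality constraint is $\|\mathbf c\|_1\le K$. A budget constraint is $\sum_i b_ic_i\le B$, with all $b_i>0$. Customers are i.i.d., and their number $T\sim D$ is independent of their preferences. The distribution $D$ is IFR if $\mathbb P(T=t)/\mathbb P(T\ge t)$ is nondecreasing over the integers $t\ge0$ for which it is defined.

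Let $f(\mathbf c,t)$ be the expected revenue from $t$ customers when all stock is shown, and let
$$\mathrm{OPT}=\max_{\mathbf c\in\mathcal F}\mathbb E f(\mathbf c,T).$$
Let $\mathrm{OPT}^{\rm hide}$ be the optimal revenue when the seller may also choose online, without knowing $T$, which in-stock products to show. This is the personalized problem of SUS with one customer type.

### 2.2 Fluid Objectives

For real $t\ge0$, a vector $\mathbf y$ is a *fluid sales vector* for $(\mathbf c,t)$ if some distribution $\pi$ over assortments satisfies
$$y_i=t\sum_S\pi(S)\phi(i,S)\le c_i\qquad\text{for all } i.$$
The CDLP value $f^{\rm LP}(\mathbf c,t)$ is the maximum of $\sum_i r_iy_i$ over such vectors. The mean-horizon and distribution-aware relaxations are
$$\mathrm{LP}_\mu=\max_{\mathbf c\in\mathcal F}f^{\rm LP}(\mathbf c,\mu),\qquad \mathrm{LP}_D=\max_{\mathbf c\in\mathcal F}\mathbb E f^{\rm LP}(\mathbf c,T).$$
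The expected frequencies with which a policy shows each assortment define a feasible $\pi$. Hence both relaxations are at least $\mathrm{OPT}^{\rm hide}$, which is at least $\mathrm{OPT}$.

### 2.3 Structural Properties of the Consumption Process

The first property is standard (see Mahajan and van Ryzin 2001).

**Lemma 1 (Monotonicity).** *Fix the customers' preference lists. If $\mathbf x\le\mathbf x'$, then the remaining inventories stay in this order after every customer. In particular, if $x_j=x'_j$, then cumulative sales of $j$ are at least as large under $\mathbf x$ as under $\mathbf x'$.*

*Proof.* The order can first fail at product $j$ only if both systems hold the same positive stock of $j$ and the customer buys $j$ in the larger system alone. But the smaller system shows a subset of the same products, and this subset contains $j$. So she buys $j$ there too. ∎

The *independent rounding* of $\mathbf x\in\mathbb R_+^n$ stocks $\lfloor x_j\rfloor$ units of each product $j$. It then adds one extra unit with probability $x_j-\lfloor x_j\rfloor$, independently across products.

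**Lemma 2 (Aging).** *Start from the independent rounding of $\mathbf x$, where $x_i$ is a positive integer, and let infinitely many customers arrive. Suppose each buyer of $i$ takes a uniformly random remaining unit. Let $\xi\in\{1,2,\dots,\infty\}$ be the index of the customer who takes a fixed unit of $i$. Then $\mathbb P(\xi>t)^{1/t}$ is nonincreasing in $t\ge1$.*

The idea is that a unit which survives $t$ customers also survives any $t-1$ of them. The random inventory needs care, since the conclusion is not preserved by arbitrary mixtures. The proof is in Appendix A.

## 3. Stochastic $T$ with IFR Distributions

Fix an IFR distribution $D$ and write $\gamma=\gamma(D)$. For the process started from the independent rounding of $\mathbf x$, let $Z_i(\mathbf x)$ be the expected sales of $i$. Let $A_i(\mathbf x)$ be the expected number of the $T$ customers who find $i$ in stock.

### 3.1 Sales or Availability

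**Lemma 3.** *If $x_i$ is a positive integer, then $A_i(\mathbf x)\ge\gamma\mu$ or $Z_i(\mathbf x)\ge\gamma x_i$.*

*Proof.* Take $\xi$ from Lemma 2; it is independent of $T$. By symmetry among the units, $Z_i(\mathbf x)=x_i\,\mathbb P(\xi\le T)$. Product $i$ is in stock for customers $1,\dots,\xi$, so $A_i(\mathbf x)\ge\mathbb E\min\{T,\xi\}$.

Put $\Delta(t)=\mathbb P(\xi>t)-(1-p)^t$ for $t\ge0$. By (1), $\gamma\mu=\sum_{t\ge0}\mathbb P(T>t)(1-p)^t$. Suppose that $A_i(\mathbf x)<\gamma\mu$. Then
$$\sum_{t\ge0}\mathbb P(T>t)\,\Delta(t)<0. \tag{2}$$

Let $t_0$ be the first $t$ with $\Delta(t)<0$. By (2), it exists and satisfies $\mathbb P(T>t_0)>0$. Its existence forces $p<1$, so $p\mu=1$ and $\gamma=1-\mathbb E(1-p)^T$. By Lemma 2, $\Delta(t)\le0$ for every $t\ge t_0$.

Let $\kappa=\mathbb P(T=t_0)/\mathbb P(T>t_0)$. The IFR property gives $\mathbb P(T=t)\le\kappa\,\mathbb P(T>t)$ for $t<t_0$, and the reverse inequality for $t\ge t_0$. Multiplying by $\Delta(t)$ and summing,
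$$\gamma-\mathbb P(\xi\le T)=\sum_{t\ge0}\mathbb P(T=t)\Delta(t)\le\kappa\sum_{t\ge0}\mathbb P(T>t)\Delta(t)\le0. \qquad∎$$

### 3.2 Transforming the Fluid Solution

Let $h_i$ be the probability that a customer's path visits $i$. Let $\alpha_{ji}$ be the probability that a path started at $j$ visits $i$, so that $\alpha_{ii}=1$.

**Lemma 4 (Flow balance).** *For every $\mathbf x\in\mathbb R_+^n$, every fluid sales vector $\mathbf y$ for $(\mathbf c,\mu)$, and every $i$,*
$$h_iA_i(\mathbf x)\le\sum_j\alpha_{ji}Z_j(\mathbf x)\qquad\text{and}\qquad\sum_j\alpha_{ji}y_j\le h_i\mu .$$

*Proof.* Let the path continue after the customer has made her choice from $S$. By the strong Markov property, $\sum_j\alpha_{ji}\phi(j,S)$ is the probability that the path visits $i$ at or after the choice. This probability is at most $h_i$, and it equals $h_i$ when $i\in S$. Summing over the customers who find $i$ in stock gives the first inequality. Averaging over $\pi$ gives the second. ∎

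**Theorem 1.** *Assume Markov chain choice and an IFR distribution $D$ with mean $\mu\in(0,\infty)$.*

*(i) For every $\mathbf c\in\mathbb Z_+^n$ and every fluid sales vector $\mathbf y$ for $(\mathbf c,\mu)$, some real vector $\mathbf 0\le\mathbf x\le\mathbf c$ satisfies $Z_i(\mathbf x)=\gamma(D)\,y_i$ for all $i$.*

*(ii) For every downward-closed $\mathcal F$, we have $\mathrm{OPT}\ge\gamma(D)\,\mathrm{LP}_\mu$.*

*(iii) For each such $D$, the constant in (ii) is best possible, even for one MNL product and $K=1$.*

*Proof.* (i) Each $Z_j$ is continuous, because it interpolates its values at integer points multilinearly. So the set
$$\{\mathbf x:\ \mathbf 0\le\mathbf x\le\mathbf c,\ \ Z_j(\mathbf x)\le\gamma y_j\text{ for all }j\}$$
is compact, and it contains $\mathbf 0$. Choose $\mathbf x$ in this set with the largest $\|\mathbf x\|_1$.

Suppose that $Z_i(\mathbf x)<\gamma y_i$ for some $i$. Then $y_i>0$, so $h_i>0$ and $c_i\ge1$. If $x_i<c_i$, a small increase in $x_i$ preserves the strict inequality for $i$. By Lemma 1, it does not raise any other $Z_j$. This contradicts maximality, so $x_i=c_i$.

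Since $\alpha_{ii}=1$, Lemma 4 gives
$$h_iA_i(\mathbf x)\le\sum_j\alpha_{ji}Z_j(\mathbf x)<\gamma\sum_j\alpha_{ji}y_j\le\gamma h_i\mu .$$
Thus $A_i(\mathbf x)<\gamma\mu$. Lemma 3 now gives $Z_i(\mathbf x)\ge\gamma c_i\ge\gamma y_i$, a contradiction.

(ii) Apply (i) to a pair $(\mathbf c,\mathbf y)$ attaining $\mathrm{LP}_\mu$. Every realization of the rounding is at most $\mathbf c$ and hence feasible. The average revenue of these realizations is $\gamma\,\mathrm{LP}_\mu$.

(iii) Take $K=1$ and one product with price $1$ and purchase probability $h<p$. Then $\mathrm{LP}_\mu=h\mu$ and $\mathrm{OPT}=1-\mathbb E(1-h)^T$. Their ratio tends to $\gamma$ as $h\uparrow p$. ∎

### 3.3 Revenue-Ordered Inventories

The proof of Theorem 1 establishes existence only. Under MNL choice, the inventory can be taken from an explicit list. For $\ell\in\{0,\dots,\|\mathbf c\|_1\}$, let $\mathbf c^{(\ell)}$ consist of the first $\ell$ units of $\mathbf c$, with the units listed in order of product index.

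**Proposition 1.** *Under MNL choice and an IFR distribution $D$, every $\mathbf c\in\mathbb Z_+^n$ satisfies*
$$\max_\ell\ \mathbb E f(\mathbf c^{(\ell)},T)\ge\gamma(D)\,f^{\rm LP}(\mathbf c,\mu).$$

Thus the revenue-ordered inventories of SUS already attain the optimal constant. Only the cutoff has to change: we choose it by matching expected total sales. The proof is in Appendix B.

## 4. Arbitrary Distributions under a Cardinality Constraint

We now drop the IFR assumption. Fix $\mathbf c\in\mathbb Z_+^n$ with support $C$, and assume Markov chain choice. Our construction does not use the horizon.

### 4.1 Moving the Inventory

Let $P$ be the transition matrix. Define $g$ by $g_0=0$ and
$$g_j=\max\Big\{r_j\mathbf 1\{j\in C\},\ \sum_lP_{jl}g_l\Big\}\qquad(j\in[n]).$$
A nonnegative solution exists as the bounded monotone limit of value iteration from zero.

Let $H=\{j\in C:g_j=r_j\}$. For $i\in H$, let $\beta_{ji}$ be the probability that a path started at $j$ first enters $H$ at $i$; in particular, $\beta_{ii}=1$. Along a path, $g$ is a bounded supermartingale, and it is a martingale until the path enters $H$. Hence
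$$g_j=\sum_{i\in H}\beta_{ji}r_i. \tag{3}$$

Define $x_i=\sum_jc_j\beta_{ji}$ for $i\in H$, and $x_i=0$ otherwise. Then
$$\|\mathbf x\|_1\le\|\mathbf c\|_1\qquad\text{and}\qquad x_i\ge c_i\ge1\ \text{ for all }i\in H. \tag{4}$$

**Lemma 5.** *For each integer $t\ge1$, there are numbers $y'_i\in[0,x_i]$, $i\in H$, such that $\sum_{i\in H}r_iy'_i\ge f^{\rm LP}(\mathbf c,t)$ and*
$$R(A)\ge\frac1t\sum_{i\in A}r_iy'_i\qquad\text{for every }A\subseteq H.$$

*Proof.* Let $(\mathbf y,\pi)$ attain $f^{\rm LP}(\mathbf c,t)$, and put $y'_i=\sum_jy_j\beta_{ji}$. Since $\mathbf y\le\mathbf c$, we have $y'_i\le x_i$. Since $\mathbf y$ is supported on $C$, equation (3) gives
$$\sum_{i\in H}r_iy'_i=\sum_jg_jy_j\ge\sum_jr_jy_j .$$

Draw a customer's path $W$ and, independently, $S\sim\pi$. Write $\tau_S$ for the first time that $W$ is in $S\cup\{0\}$. Let $\sigma$ be the first time at or after $\tau_S$ that $W$ is in $H\cup\{0\}$. Then $\mathbb P(W_\sigma=i)=y'_i/t$ for $i\in H$.

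For $A\subseteq H$, optional stopping gives
$$R(A)=\mathbb E\,g(W_{\tau_A})\ge\mathbb E\,g(W_{\max\{\tau_A,\sigma\}})\ge\sum_{i\in A}r_i\,\mathbb P(W_\sigma=i).$$
The last step holds because $g\ge0$ and because $W_\sigma\in A$ implies $\tau_A\le\sigma$. ∎

### 4.2 Rounding the Inventory

We use the following property of pivotal sampling (Srinivasan 2001, Brändén and Jonasson 2012). Given $\mathbf a\in[0,1]^m$ with an integer sum, one can sample in polynomial time a negatively associated vector $\mathbf Y\in\{0,1\}^m$ with $\mathbb E\mathbf Y=\mathbf a$ and $\sum_iY_i=\sum_ia_i$. In particular, $Y_i$ has nonnegative covariance with every nonincreasing function of the other coordinates.

Apply this to the fractional parts of $\mathbf x$, with one dummy coordinate to make their sum an integer. Set $X_i=\lfloor x_i\rfloor+Y_i$. By (4), $\|\mathbf X\|_1\le\lceil\|\mathbf x\|_1\rceil\le\|\mathbf c\|_1$.

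**Lemma 6.** *Start from $\mathbf X$. For every $i\in H$ and $\ell\ge0$, the expected sales of $i$ to the first $\ell$ customers are at least*
$$x_i\cdot\mathbb P(i\text{ is out of stock after }\ell\text{ customers}).$$

*Proof.* Write $x_i=k+a$ with $k$ an integer and $0\le a<1$. By (4), $k\ge1$. The case $a=0$ is immediate, so assume $a>0$.

Let $M$ be the number of units of $i$ that the first $\ell$ customers would buy if $i$ had unlimited stock and the other inventories were unchanged. The actual sales are $\min\{X_i,M\}$. Put
$$Q_0=\mathbb P(M\ge k\mid X_i=k),\quad Q_1=\mathbb P(M\ge k\mid X_i=k+1),\quad Q_2=\mathbb P(M\ge k+1\mid X_i=k+1).$$
Clearly $Q_1\ge Q_2$. By Lemma 1, the probability that $M\ge k$ given the other inventories is nonincreasing in those inventories. Negative association therefore gives $Q_1\ge Q_0$.

The expected sales are at least $(1-a)kQ_0+a(kQ_1+Q_2)$, and the stockout probability is $(1-a)Q_0+aQ_2$. Subtracting $k+a$ times the second expression from the first leaves
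$$a\big[(1-a)(Q_1-Q_0)+(k+a-1)(Q_1-Q_2)\big]\ge0. \qquad∎$$

### 4.3 Overall Performance Guarantee

**Theorem 2.** *Assume Markov chain choice. For every $\mathbf c\in\mathbb Z_+^n$, there is a random integral inventory $\mathbf X$ with $\|\mathbf X\|_1\le\|\mathbf c\|_1$ such that*
$$\mathbb E f(\mathbf X,t)\ge\Big(1-\big(1-\tfrac1t\big)^t\Big)f^{\rm LP}(\mathbf c,t)\qquad\text{for every integer }t\ge1 .$$
*Hence, under a cardinality constraint, $\mathrm{OPT}\ge(1-1/e)\,\mathrm{LP}_D$ for every $D$. If $T\le N$, the constant improves to $1-(1-1/N)^N$. Both constants are best possible, even under MNL choice.*

*Proof.* Fix $t$, take $\mathbf y'$ from Lemma 5, and put $V=\sum_ir_iy'_i$ and $F_\ell=\mathbb E f(\mathbf X,\ell)$. Every displayed assortment is a subset of $H$. By Lemma 5, the bound $y'_i\le x_i$ and Lemma 6,
$$F_{\ell+1}-F_\ell\ \ge\ \frac1t\sum_{i\in H}r_iy'_i\,\mathbb P(i\text{ is in stock after }\ell\text{ customers})\ \ge\ \frac{V-F_\ell}{t}.$$
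Thus $V-F_t\le(1-1/t)^tV$, which proves the first claim.

The factor $1-(1-1/t)^t$ decreases to $1-1/e$. Averaging over $T$ therefore gives the bounds on $\mathrm{OPT}$. Tightness follows from Theorem 1(iii) with $T\equiv N$, for which the two relaxations coincide. ∎

For MNL choice and a cardinality constraint, SUS (§4.4) give a polynomial-time algorithm that returns a feasible $\mathbf c$ with $\mathbb E f^{\rm LP}(\mathbf c,T)\ge(\frac12-\epsilon)\mathrm{LP}_D$ when the support of $D$ is listed explicitly. Our transformation needs only a linear program for $g$, a linear system for $\beta$, and pivotal sampling. This gives the following consequence.

**Corollary 1.** *Under MNL choice, a cardinality constraint and any explicitly given, finitely supported horizon distribution, a randomized polynomial-time algorithm has expected revenue at least $\big(\frac12(1-\frac1e)-\epsilon\big)\mathrm{OPT}$.*

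## 5. Budget and General Constraints

Theorem 1 does not distinguish between constraint types. For arbitrary horizons, the distinction is essential.

### 5.1 The Hard Instances

Our instances use MNL weights $v_j=L^j$, with $L\to\infty$ after all other parameters are fixed. In the limit, every customer buys the displayed product of highest index, which is the cheapest one. There are finitely many feasible inventories, each with finitely many units. So the show-all revenues, and those of the policies below, converge to their values in this limit. We compute in the limit.

**Example 1.** Fix an integer $a\ge2$, and put $q_j=a^{2j}$ for $j=0,\dots,n$. Divide the customers into windows $I_0=\{1\}$ and $I_l=\{q_{l-1}+1,\dots,q_l\}$ for $l\in[n]$. Set
$$r_j=a^{-j},\qquad \mathbb P(T\ge t)=a^{-l}\ \text{ for }t\in I_l,\qquad T\le q_n .$$

**Lemma 7.** *In Example 1, as $L\to\infty$, the following hold.*

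*(i) A seller who stocks $(q_1,\dots,q_n)$ and may hide products can earn $n(1-a^{-2})$.*

*(ii) If $x_j\le\theta q_j$ for all $j$, then showing all stock from $\mathbf x$ earns at most $1+\frac{1+\theta}{a-1}$.*

*Proof.* (i) Show only product $j$ during window $I_j$. That window earns $a^{-2j}(q_j-q_{j-1})=1-a^{-2}$.

(ii) Conditional on arriving, each customer makes a deterministic choice. Say that a pair $(j,l)$ *occurs* if some customer in $I_l$ would buy product $j$. The pair contributes at most $a^{-j-l}\min\{x_j,q_l\}$ to the expected revenue. This is at most $a^{l-j}$ when $l\le j$, and at most $\theta a^{j-l}$ when $l>j$.

As customers arrive, the window index never decreases and the product index never increases. Distinct occurring pairs therefore have distinct values of $l-j$. The revenue is at most
$$\sum_{d\ge0}a^{-d}+\theta\sum_{d\ge1}a^{-d}=1+\frac{1+\theta}{a-1}. \qquad∎$$

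### 5.2 The Tight Rates

A budget is slightly more forgiving than separate limits on each product, because a cheap part of an inventory can be scaled up. One scaled inventory then serves a wide range of horizons. This idea gives the following lemma, proved in Appendix C.

**Lemma 8.** *Assume MNL choice, a budget constraint and $T\le N$. For every integer $s\ge2$,*
$$\mathrm{LP}_D\le(102s+39\log_sN)\,\mathrm{OPT}.$$

**Theorem 3.** *Consider all horizon distributions with $T\le N$. As $N\to\infty$, the worst-case values of both $\mathrm{OPT}/\mathrm{LP}_D$ and $\mathrm{OPT}/\mathrm{OPT}^{\rm hide}$ are:*

*(i) $\Theta(\log\log N/\log N)$ over MNL instances with a budget constraint;*

*(ii) $\Theta(1/\log N)$ over MNL instances with a downward-closed constraint, and also over Markov chain instances with such a constraint.*

*Proof.* Since $\mathrm{OPT}^{\rm hide}\le\mathrm{LP}_D$, it suffices to bound $\mathrm{OPT}/\mathrm{OPT}^{\rm hide}$ from above and $\mathrm{OPT}/\mathrm{LP}_D$ from below.

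(i) In Example 1, take $a=n+2$, $b_j=1/q_j$ and $B=n$. The inventory $(q_1,\dots,q_n)$ is feasible, and every feasible inventory has $x_j\le nq_j$. By Lemma 7, in the limit,
$$\mathrm{OPT}\le2\qquad\text{and}\qquad\mathrm{OPT}^{\rm hide}\ge3n/4 .$$
The largest $n$ with $(n+2)^{2n}\le N$ is $\Theta(\log N/\log\log N)$. For the matching guarantee, apply Lemma 8 with $s=\lceil\sqrt{\ln N}\rceil$.

(ii) In Example 1, take $a=2$, $n=\lfloor\log_4N\rfloor$ and $\mathcal F=\{\mathbf x:x_j\le q_j\text{ for all }j\}$. In the limit, Lemma 7 gives $\mathrm{OPT}\le3$ and $\mathrm{OPT}^{\rm hide}\ge3n/4$.

For the matching guarantee, fix $\mathbf c\in\mathcal F$ in any Markov chain instance. A distribution $\pi$ that is feasible at one horizon is feasible at every shorter horizon. So $f^{\rm LP}(\mathbf c,t)\le2f^{\rm LP}(\mathbf c,2^l)$ whenever $2^l\le t<2^{l+1}$. Theorem 1, applied to the deterministic horizon $2^l$, gives
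$$\mathrm{OPT}\ge(1-1/e)\,\mathbb P(T\ge2^l)\,f^{\rm LP}(\mathbf c,2^l).$$
Summing over $l=0,\dots,\lfloor\log_2N\rfloor$ yields $\mathbb E f^{\rm LP}(\mathbf c,T)\le4(1+\log_2N)\,\mathrm{OPT}$. ∎

### 5.3 Geometric Horizons

For a geometric horizon with a large mean, $\gamma(D)$ is close to $1/2$. Under a cardinality constraint, Theorem 2 raises the ratio to $1-1/e$ by changing the relaxation. Under a budget constraint, no upper bound on $\mathrm{OPT}^{\rm hide}$ gives any improvement.

**Proposition 2.** *Let $\mathbb P(T\ge t)=\rho^{t-1}$ for $t\ge1$, where $0<\rho<1$. Over MNL instances with a budget constraint, the infimum of $\mathrm{OPT}/\mathrm{OPT}^{\rm hide}$ is $\gamma(D)=1/(1+\rho)$.*

*Proof.* Here $\mu=1/(1-\rho)$ and $\gamma(D)=1-\mathbb E\rho^T=1/(1+\rho)$. Theorem 1 shows that the infimum is at least this value.

For the reverse inequality, take two products with $r_1=\mu$ and $r_2=1$, and use the weights of Section 5.1. For a positive integer $u$, set $b_1=u+1$, $b_2=1$ and $B=2u+1$. Then $x_1\le1$. In the limit $L\to\infty$, showing all stock earns at most
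$$\mu(1-\rho^{x_2})+\mu\rho^{x_2}=\mu .$$
A seller who may hide products can stock $(1,u)$ and sell product 1 first. This earns $\mu+\rho\mu(1-\rho^u)$. Let $u\to\infty$. ∎

## 6. Conclusion

We have determined how much of the CDLP value survives when a seller must show all stock. For each IFR horizon, the mean-horizon relaxation loses no more than it does on a single product. For arbitrary horizons, the distribution-aware relaxation has ratio exactly $1-1/e$ under a cardinality constraint. Under a budget constraint, no constant ratio is possible.

Two questions remain. First, for Markov chain choice with a budget and arbitrary horizons, our results place the ratio between $\Omega(1/\log N)$ and $O(\log\log N/\log N)$ but do not determine it. Second, Theorem 3 shows that a constant-factor relaxation for budgets must encode the obligation to show all stock. Finding a compact relaxation that does so is a natural next step.

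## Appendix A. Proof of Lemma 2

We represent the process, including the rounding, as a deterministic function of i.i.d. customer marks.

**States.** A state is a set of units. The initial state contains $\lfloor x_j\rfloor$ *ordinary* units of each product $j$. It also contains one *tentative* unit of each product $j$ with fractional $x_j$.

**Marks.** A customer's mark has three independent parts:

- her preference list;
- a uniformly random order of the units of $i$;
- for each $j$ with fractional $x_j$, an independent coin with heads probability $x_j-\lfloor x_j\rfloor$.

She forms a list of units by replacing each product on her preference list by its units. The units of $i$ appear in her random order. For $j\ne i$, the ordinary units appear in a fixed order, followed by the tentative unit if there is one.

**Transitions.** The customer scans her list. She stops at, and buys, the first unit in the current state that is either ordinary or tentative with a coin showing heads. If there is no such unit, she scans the whole list and leaves. Every scanned unit is removed from the state.

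The first customer to reach a tentative unit thus decides whether it exists, and its existence has had no effect before then. So the purchases have the same law as under independent rounding.

**Deleting a customer.** A transition never enlarges the state. Transitions also preserve inclusion: for a fixed mark, a larger state makes the scan stop no later, so a shorter prefix of the list is removed. Hence deleting one mark from a sequence can only enlarge the final state.

Let $\Omega$ be the finite probability space of marks. Let $E_t\subseteq\Omega^t$ be the event that the fixed unit survives $t$ customers. We have shown that each projection $\mathrm{pr}_l(E_t)$, which deletes coordinate $l$, is contained in $E_{t-1}$.

The Loomis–Whitney (1949) inequality states that, for $t\ge2$ and $E\subseteq\Omega^t$,
$$\mathbb P(E)^{t-1}\le\prod_{l=1}^t\mathbb P(\mathrm{pr}_l(E)).$$
This form follows from the Lebesgue form by identifying the points of $\Omega$ with subintervals of $[0,1]$. Taking $E=E_t$ gives $\mathbb P(\xi>t)^{t-1}\le\mathbb P(\xi>t-1)^t$, as required. ∎

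## Appendix B. Proof of Proposition 1

Let $\mathbf y$ attain $f^{\rm LP}(\mathbf c,\mu)$, and put $y_0=\mu-\sum_{i\in[n]}y_i$. Under MNL choice, $\phi(i,S)=v_i\phi(0,S)$ for $i\in S$. Hence $y_i\le v_iy_0$.

For the same reason, $Z_i(\mathbf x)$ equals $v_i$ times the expected number of customers who see $i$ and buy nothing. Writing $Z(\mathbf x)=\sum_jZ_j(\mathbf x)$, we obtain
$$Z_i(\mathbf x)\ge v_i\big(A_i(\mathbf x)-Z(\mathbf x)\big). \tag{5}$$

Extend $\mathbf c^{(\ell)}$ to real $\ell$ by linear interpolation. Choose $\mathbf x=\mathbf c^{(\ell)}$ and a price $z$ as follows.

- If $Z(\mathbf c)\le\gamma(\mu-y_0)$, take $\mathbf x=\mathbf c$ and $z=0$.
- Otherwise, continuity gives $\ell<\|\mathbf c\|_1$ with $Z(\mathbf c^{(\ell)})=\gamma(\mu-y_0)$. Let $z$ be the price of unit $\lfloor\ell\rfloor+1$.

In both cases, $Z(\mathbf x)\le\gamma(\mu-y_0)$ and $zZ(\mathbf x)=z\gamma(\mu-y_0)$. Every product with $x_i>0$ has price at least $z$, and every product with price above $z$ has $x_i=c_i$.

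Consider a product with $r_i>z$ and $c_i\ge1$. By Lemma 3 and (5), either $Z_i(\mathbf x)\ge\gamma c_i$ or $Z_i(\mathbf x)\ge\gamma v_iy_0$. In either case $Z_i(\mathbf x)\ge\gamma y_i$. This also holds trivially when $c_i=0$. Therefore, with all sums over $i\in[n]$,
$$\sum_ir_iZ_i(\mathbf x)=zZ(\mathbf x)+\sum_i(r_i-z)^+Z_i(\mathbf x)\ge\gamma\sum_i\big(z+(r_i-z)^+\big)y_i\ge\gamma f^{\rm LP}(\mathbf c,\mu).$$
The independent rounding of $\mathbf x$ is a mixture of $\mathbf c^{(\lfloor\ell\rfloor)}$ and $\mathbf c^{(\lceil\ell\rceil)}$. One of these two inventories earns at least this much. ∎

## Appendix C. Proof of Lemma 8

We first record two bounds for a deterministic horizon.

**Lemma 9.** *Assume MNL choice, an integral inventory $\mathbf x$ and $t\ge1$ customers. Let $Z_i$ be the expected sales of $i$, and let $Z=\sum_iZ_i$. Put $w_i=\min\{x_i,v_it,t\}$ and $w=\sum_iw_i$.*

*(a) If $w\le t/2$, then $Z_i\ge w_i/4$ for all $i$.*

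*(b) In all cases, $Z\ge\min\{w,t\}/3$.*

*Proof.* Suppose that $x_i\ge1$. Product $i$ sells out with probability at most $Z_i/x_i$. So at most $tZ_i/x_i$ customers, in expectation, find it out of stock. In expectation, $t-Z$ customers buy nothing. As in Appendix B, this gives
$$Z_i\ge v_i\,(t-Z-tZ_i/x_i).$$
Since $\frac1{v_it}+\frac1{x_i}\le\frac2{w_i}$, rearranging yields
$$Z_i\ge\tfrac12(1-Z/t)\,w_i ,$$
which also holds when $x_i=0$.

For (a), note that $Z_j\le w_j$ for all $j$, so $Z\le t/2$. For (b), either $Z\ge t/3$, or summing the last display over $i$ gives $Z\ge w/3$. ∎

*Proof of Lemma 8.* Fix a feasible $\mathbf c$. For $t\in[N]$, put $w_i(t)=\min\{c_i,v_it,t\}$. Note that $w_i(t)/t$ is nonincreasing in $t$. For $G\subseteq[n]$, write $\mathbf c_G$ for the restriction of $\mathbf c$ to $G$.

**Step 1: Bounding the fluid value.** Let $k(t)$ be the least $k$ with $\sum_{i\le k}w_i(t)>t/2$, or $n$ if there is no such $k$. Then $k(t)$ is nondecreasing, and
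$$\sum_{i<k(t)}w_i(t)\le t/2,\qquad\sum_{i\le k(t)}w_i(t)\le3t/2. \tag{6}$$
A fluid sales vector satisfies $y_i\le w_i(t)$ and $\sum_iy_i\le t$. If $k(t)<n$, the products after $k(t)$ earn at most $r_{k(t)}t\le2\sum_{i\le k(t)}r_iw_i(t)$. Hence, in all cases,
$$f^{\rm LP}(\mathbf c,t)\le3\sum_{i\le k(t)}r_iw_i(t). \tag{7}$$

**Step 2: Grouping products and horizons.** Partition $[n]$ greedily into consecutive blocks. Each block is either a maximal run with total cost $\sum b_ic_i\le B/s$, or a single product whose cost exceeds $B/s$. Any two consecutive blocks together cost more than $B/s$, so there are at most $2s$ blocks.

Let $G(t)$ be the block containing $k(t)$. Partition $[N]$ into maximal intervals on which both $G(t)$ and $\lfloor\log_st\rfloor$ are constant. Both are monotone in $t$, so there are at most $2s+\log_sN$ intervals.

**Step 3: Charging each block.** Fix an interval $I$ with first element $t_0$, and fix $t\in I$. Then $t_0\le t\le st_0$. We bound the contribution of each block $G$ to the sum in (7). Blocks after $G(t)$ contribute nothing.

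In each of the following cases, the contribution is at most $4f(\mathbf c_G,t)$.

- $G$ precedes $G(t)$. Use (6) and Lemma 9(a).
- $G=G(t)$ is a single product. Use Lemma 9(b).
- $G=G(t)$ and $\sum_{i\in G}w_i(t_0)\le t_0/2$. Then $\sum_{i\in G}w_i(t)\le t/2$, and Lemma 9(a) applies.

In the remaining case, $G=G(t)$ costs at most $B/s$, and there is a least $m\in G$ with $\sum_{i\in G,\,i\le m}w_i(t_0)>t_0/2$. Define
$$\mathbf x_I=\mathbf c_{\{i\in G:\,i<m\}},\qquad\mathbf x'_I=s\,\mathbf c_{\{i\in G:\,i\le m\}}.$$
Both inventories are feasible and depend only on $I$. For intervals in which this case does not arise, set both to zero.

By the choice of $m$ and Lemma 9(a), the products of $G$ before $m$ contribute at most $4f(\mathbf x_I,t)$. By (6), the other products of $G$ contribute at most $\frac32r_mt$.

Now $\min\{sc_i,v_it,t\}\ge(t/t_0)\,w_i(t_0)$. So the quantity $w$ of Lemma 9 exceeds $t/2$ for the inventory $\mathbf x'_I$, and part (b) gives $f(\mathbf x'_I,t)\ge r_mt/6$. The contribution of $G$ is therefore at most $4f(\mathbf x_I,t)+9f(\mathbf x'_I,t)$.

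**Step 4: Summing.** By (7), every $t\in[N]$ satisfies
$$f^{\rm LP}(\mathbf c,t)\le12\sum_Gf(\mathbf c_G,t)+\sum_I\big(12f(\mathbf x_I,t)+27f(\mathbf x'_I,t)\big).$$
Both sides vanish at $t=0$. Every inventory on the right is feasible and independent of $t$. Taking expectations over $T$ gives
$$\mathbb E f^{\rm LP}(\mathbf c,T)\le\big(24s+39(2s+\log_sN)\big)\mathrm{OPT}=(102s+39\log_sN)\,\mathrm{OPT}. \qquad∎$$
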